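\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newenvironment{reflist}{\begin{list}{}{\itemsep=3pt \parsep=0pt \itemindent=-.15in \leftmargin=.15in}}{\end{list}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Estimation of R\'enyi Entropy Functionals\\ for Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi entropies of integer order and the related two-sample functionals are usually estimated under smoothness conditions that exclude many standard distributions. We replace smoothness by log-concavity and find the minimax risk, up to constant factors, for every dimension $d$ and every integer order $r\ge2$. For $n$ observations it is $\max(n^{-1/2},n^{-\gamma})$, where $\gamma=2(r+1)/(r(d+1)+2)$. In contrast to the smooth case, the rate depends on the order. Root-$n$ estimation is possible exactly when $d\le4$ for $r=2$, and exactly when $d\le3$ for $r\ge3$. For $d\le3$ we also obtain asymptotic normality. The optimal estimator is a generalized $U$-statistic based on coincidences in thin plates of all orientations instead of Euclidean balls. The results apply to approximate joins, Bregman distances, and maximum entropy tests.
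\end{abstract}

\section{Introduction}

Suppose that independent random vectors $X$ and $Y$ in $R^d$ have densities $p_X$ and $p_Y$. For integers $r_1\ge1$ and $r_2\ge0$, write $\rb:=(r_1,r_2)$ and assume that $r:=r_1+r_2\ge2$. The \emph{R\'enyi entropy functionals} of order $r$ are
\[
q_\rb:=\int_{R^d}p_X(x)^{r_1}p_Y(x)^{r_2}dx,\qquad h_\rb:=\frac{\log q_\rb}{1-r}.
\]
They include the R\'enyi entropy $h_r=h_{r,0}$ and the variability $h_{1,1}$, which governs the size of an approximate join in a random database (Seleznjev and Thalheim, 2010). We ask how accurately they can be estimated from independent i.i.d.\ samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$.

K\"allberg, Leonenko, and Seleznjev (2011) estimate $q_\rb$ by counting $r$-tuples of $\epsilon$-close observations. They obtain asymptotic confidence intervals for H\"older densities of order $d/2<\alpha\le2$. K\"allberg and Seleznjev (2012) weaken the assumptions for $r=2$ and leave the optimality of the rates for further research. For compactly supported densities of smoothness $\alpha$, the optimal rate is known to be $\max(n^{-1/2},n^{-4\alpha/(4\alpha+d)})$, whatever the order $r$. See Bickel and Ritov (1988), Birg\'e and Massart (1995), Laurent (1996), and Kerkyacharian and Picard (1996), and see Goldenshluger and Lepski (2022) for a review and for unbounded supports.

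Smoothness, however, is not what the continuous examples of K\"allberg et al.\ (2011) have in common. These are the Gaussian densities, the exponential densities, which jump, and the Student-r densities maximizing $h_s$, which are H\"older only of order $1/(s-1)$. All of them are \emph{log-concave}. This assumption is affine invariant and has no smoothness parameter. Density estimation under it is well understood (Kim and Samworth, 2016, Kur et al., 2019), but to our knowledge the optimal rate for $q_\rb$ was not known even for $r=2$. A log-concave density may have $L_2$-smoothness only $1/2$, for which the formula above gives $n^{-2/(d+2)}$. Plugging in the maximum likelihood estimator, as proposed for entropy by Cule et al.\ (2010), gives at best $n^{-2/(d+1)}$ (see Section 3.3). On the other hand, for uniform distributions on convex bodies the problem reduces to volume estimation, which is faster than root-$n$ in every dimension (Baldin and Rei\ss, 2016).

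In this paper we determine the exact order of the minimax risk for all $d$ and $r$. For $r=2$ and $d\ge4$ it is $n^{-3/(d+2)}$, and for $d\ge4$ each order $r$ has its own exponent. The obstacle is a thin layer at the boundary of the support, whose position and orientation cannot be learned at the relevant scale. The main new ingredients are a kernel that needs no knowledge of this orientation (Theorem \ref{th:kernel}) and a lower bound that exploits the same ignorance.

Several of our tools are classical. The angular decomposition of frequencies comes from harmonic analysis (Stein, 1993, Chapter IX), and its relevance to curved edges is known from curvelets (Cand\`es and Donoho, 2004). Away from the boundary we use projection estimators as in Laurent (1996) and Kerkyacharian and Picard (1996), on a covering by Macbeath regions (Ewald et al., 1970, B\'ar\'any and Larman, 1988). The lower bound uses boundary perturbations as in Kim and Samworth (2016), moment matching as in Lepski et al.\ (1999) and Acharya et al.\ (2017), and randomly located signals as in Cai and Low (2005).

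We now fix the notation. Let $\F_d$ be the class of log-concave densities on $R^d$, and let $\F_d^1$ consist of those bounded by one. Put $n:=n_1+n_2$ and assume that $n_1/n\to p\in(0,1)$; if $r_2=0$, let $n_1=n$ and $p=1$. Denote by $B_s$ the ball of radius $s$ centred at the origin, by $|K|$ the volume of a set $K$, and by $I_K$ or $I(\cdot)$ an indicator. Positive constants $c,C$ depend only on $d$, $r$, $p$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Define
\[
\gamma=\gamma(r,d):=\frac{2(r+1)}{r(d+1)+2},\qquad w_n:=\max(n^{-1/2},n^{-\gamma}),
\]
\[
\kappa:=p^{-1}r_1^2(q_{2r_1-1,2r_2}-q_\rb^2)+(1-p)^{-1}r_2^2(q_{2r_1,2r_2-1}-q_\rb^2),
\]
where the second term of $\kappa$ is omitted if $r_2=0$.

Let $f_1,\dots,f_r$ be the list in which $p_X$ occurs $r_1$ times and $p_Y$ occurs $r_2$ times. Splitting the samples gives an independent batch of observations from each $f_i$. For a kernel $V(x_1,\dots,x_r)$, the generalized $U$-statistic $U(V)$ is the average of $V$ over all ways of taking one observation from each batch. Up to splitting and symmetrization, the estimator of K\"allberg et al.\ (2011) has the kernel $|B_\epsilon|^{1-r}I(\max_i|x_i-x_1|\le\epsilon)$. Our estimator has the same form, with a kernel chosen from a pilot sample.

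Section 2 states the results. Section 3 gives applications and a comparison with two standard estimators. The construction of the estimator and all proofs are in Section 4.

\section{Main Results}

\subsection{Minimax Rates}

\begin{theorem}\label{th:rate}
Let $d\ge1$ and $r\ge2$.\\
(i) There are estimators $\bar Q_n$ and $\bar H_n$ such that, for all large $n$,
\[
\sup_{p_X,p_Y\in\F_d^1}\E|\bar Q_n-q_\rb|\le Cw_n,\qquad
\sup_{p_X\in\F_d}\E|\bar H_n-h_r|\le Cw_n .
\]
(ii) With the infimum taken over all estimators $T_n$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{p_X=p_Y\in\F_d^1}\Prob(|T_n-q_\rb|\ge cw_n)\ge1/3,
\]
and the same holds with $h_r$ in place of $q_\rb$.
\end{theorem}

Thus both minimax risks have exact order $w_n$, with no logarithmic factors. The bound for the entropy holds over all log-concave densities, without any normalization. Since $\gamma\ge1/2$ if and only if $d\le3+2/r$, the critical dimension is four for $r=2$ and three for $r\ge3$. For $d\ge4$ the exponent decreases strictly in $r$, from $3/(d+2)$ towards $2/(d+1)$. For example, in dimension four the rates for $r=2,3,4$ are $n^{-1/2}$, $n^{-8/17}$, and $n^{-5/11}$.

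\medskip\noindent\textbf{Remark.} The exponent can be read off as follows. A layer of thickness $\delta$ along a curved convex boundary consists of about $\delta^{-(d-1)/2}$ plates of thickness $\delta$ and width $\delta^{1/2}$. Each plate receives on average $\rho=n\delta^{(d+1)/2}\ll1$ observations. A change in the $r$th moment of the density is visible only through plates containing $r$ observations. One more factor $\rho$ is lost because the plates cannot be located. The solution of $\delta^{-(d-1)/2}\rho^{r+1}=1$ is $\delta=n^{-\gamma}$.

\subsection{Asymptotic Normality}

Let $Q_n$ be the estimator of $q_\rb$ constructed in Section 4.2, with pilot size $m=\lfloor n/\log n\rfloor$. Replace the functionals in $\kappa$ by their estimators of this kind, replace $p$ by $n_1/n$, and let $k_n$ be the maximum of the result and $1/n$. Put $H_n:=\log(\max(Q_n,1/n))/(1-r)$.

\begin{theorem}\label{th:clt}
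Let $d\le3$, $p_X,p_Y\in\F_d$, and $\kappa>0$. Then
\[
\sqrt n\,\frac{Q_n-q_\rb}{k_n^{1/2}}\overset{\mathrm D}{\to}N(0,1),\qquad
\sqrt n\,(1-r)\frac{Q_n}{k_n^{1/2}}(H_n-h_\rb)\overset{\mathrm D}{\to}N(0,1),
\]
and $k_n\to\kappa$ in probability. For any $\kappa_0>0$, the convergence is uniform over $p_X,p_Y\in\F_d^1$ with $\kappa\ge\kappa_0$.
\end{theorem}

The variance $\kappa$ is the one obtained by K\"allberg et al.\ (2011) for smooth densities, so dropping smoothness costs nothing to first order. For $d\ge4$, Theorem \ref{th:rate} rules out uniformly valid confidence intervals of length $\mathrm O(n^{-1/2})$, except when $(r,d)=(2,4)$. In that case the rate is root-$n$, but we do not claim a limit law.

\subsection{Coincidences in Plates}

The upper bound rests on the following deterministic result.

\begin{theorem}\label{th:kernel}
Let $d\ge2$, $r\ge2$, and $0<\eta\le1$. There is a function $W$ supported in $(B_1)^{r-1}$, with
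\[
\|W\|_2^2\le C\eta^{1-r(d+1)/2},
\]
such that for all convex sets $K_1,\dots,K_r\subset R^d$, at least one of them bounded,
\[
\Big|\,|K_1\cap\dots\cap K_r|-\int_{K_1\times\dots\times K_r}W(x_2-x_1,\dots,x_r-x_1)\,dx\Big|\le C\eta\min_j|K_j+B_1| .
\]
\end{theorem}

The kernel based on balls of radius $\eta$ has the same accuracy, but its squared norm is of order $\eta^{-d(r-1)}$. This is larger by the factor $\eta^{-(r-2)(d-1)/2}$. The finest terms of $W$ are signed weights for $r$ points that lie in a common plate of thickness $\eta$ and width $\eta^{1/2}$, summed over all orientations. The sets $K_i$ need not be smooth, and their boundaries may touch or cross in any way.

\section{Applications and Examples}

\subsection{Approximate Joins and Bregman Distances}

For tables with $m_1$ and $m_2$ random records, the mean size of the $\epsilon$-join is $m_1m_2|B_\epsilon|(q_{1,1}+\mathrm o(1))$ as $\epsilon\to0$. For log-concave records, the coefficient $q_{1,1}$ can therefore be estimated at the parametric rate for up to four attributes. With $d>4$ attributes the best rate is $n^{-3/(d+2)}$.

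For an integer $s\ge2$, the Bregman distance used in image matching is
\[
q_{0,s}+\frac1{s-1}q_{s,0}-\frac s{s-1}q_{1,s-1}.
\]
K\"allberg et al.\ (2011) estimate it consistently. Its minimax risk over $\F_d^1$ has exact order $w_n$ with $r=s$. The upper bound follows term by term. For the lower bound, note that all densities in the proof of Theorem \ref{th:rate}(ii) vanish outside a fixed bounded set. Take $p_Y$ uniform on a unit cube disjoint from that set. The distance then equals $1+q_{s,0}/(s-1)$.

\subsection{Maximum Entropy Tests}

Among densities with covariance matrix $\Sigma$, the largest value of $h_s$ is $\frac12\log\det\Sigma+c_{s,d}$, and it is attained only by Student-r densities (Costa et al., 2003). The deficit $\frac12\log\det\Sigma+c_{s,d}-h_s$ thus measures departure from this family. Substituting the sample covariance and $\bar H_n$ estimates it with mean error at most $Cw_n$, uniformly over $\F_d$. By Markov's inequality, the test that rejects when the estimate exceeds $Cw_n/a$ has level $a$. Its power is at least $1-a$ against every log-concave density with deficit above $2Cw_n/a$.

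\subsection{Comparison with Other Estimators}

Let $p_X$ be uniform on a ball of volume one, so that $q_{r,0}=1$, and let $d\ge2$.

\medskip\noindent\textbf{Example 1.} For $r=2$ and small $\epsilon$, the count of $\epsilon$-close pairs has bias of order $\epsilon$ and standard deviation at least $cn^{-1}\epsilon^{-d/2}$. No choice of $\epsilon$ makes both smaller in order than $n^{-2/(d+2)}$.

\medskip\noindent\textbf{Example 2.} The log-concave maximum likelihood estimator $\hat p$ is supported on the convex hull $K$ of the sample. By H\"older's inequality, $\int\hat p^{\,r}\ge|K|^{1-r}\ge1+(r-1)(1-|K|)$. Since $\E(1-|K|)\asymp n^{-2/(d+1)}$ (B\'ar\'any and Larman, 1988), the plug-in estimator is suboptimal by a power of $n$ for every $r\ge2$ and $d\ge4$.

\medskip
Our estimator is designed to settle the rate. We have not optimized its constants or its computation.

\section{Proofs}

We use four known results.

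\medskip\noindent\textbf{(A)} If $f\in\F_d$ is isotropic (mean zero, identity covariance), then $f(x)\le Ce^{-c|x|}$ everywhere and $f\ge c$ on $B_c$ (Lov\'asz and Vempala, 2007, Kim and Samworth, 2016). Hence any $f\in\F_d$ with mean $a$ and covariance $\Sigma$ satisfies $\|f\|_\infty\asymp(\det\Sigma)^{-1/2}$, $\int f^r\asymp\|f\|_\infty^{r-1}$, and
\[
\{f\ge s\|f\|_\infty\}\subset a+C\log(e/s)\,\Sigma^{1/2}B_1,\qquad0<s\le1 .
\]

\noindent\textbf{(B)} Let $K\subset R^d$ be a convex body, $d\ge2$. The convex hull of $k$ uniform points in $K$ misses an expected volume of at most $C|K|(k+1)^{-2/(d+1)}$. The set of $x\in K$ with $|(K-x)\cap(x-K)|\le s$ has volume at most $C|K|^{(d-1)/(d+1)}s^{2/(d+1)}$ (Groemer, 1974, B\'ar\'any and Larman, 1988).

\medskip\noindent\textbf{(C)} For $0<s<1$, a convex body in $B_1$ is within Hausdorff distance $s$ of a polytope with at most $Cs^{-(d-1)/2}$ vertices (Bronshtein and Ivanov, 1975).

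\medskip\noindent\textbf{(D)} For $S\subset\{1,\dots,r\}$, let $V^S$ be obtained by integrating $V$ against $f_i(x_i)dx_i$ for all $i\notin S$. If every batch has size at least $m$, then $U(V)-\E U(V)=\sum_{S\ne\emptyset}U_S$ with uncorrelated centred terms and $\mathrm{Var}\,U_S\le m^{-|S|}\E(V^S)^2$. The term $U_{\{i\}}$ is the centred average of $V^{\{i\}}$ over batch $i$ (Hoeffding's decomposition; see Lee, 1990).

\subsection{The Plate Kernel}

Write $\Delta_ub(y):=b(y+u)+b(y-u)-2b(y)$ and $\R_b(y,u):=|b(y+u)-b(y)-u\cdot\nabla b(y)|$.

\begin{lemma}\label{le:diff}
Let $\chi\ge0$ be a fixed smooth function with compact support in $R^{d-1}$. Let $b_1,b_2$ be $C$-Lipschitz functions, each convex or concave, and put $a:=b_2-b_1$. Then for all $u\in R^{d-1}$ and $s>0$,
\[
\int\chi(y)\R_{b_k}(y,u)\,dy\le C|u|^2,\qquad
\int\chi\,|\nabla a|\,I(|a|\le s|\nabla a|)\,dy\le Cs .
\]
\end{lemma}

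\noindent\textit{Proof:} Any $C$-Lipschitz function $b$ satisfies $|\int\chi\Delta_ub|\le C|u|^2$. Indeed, for $|u|\le1$ the integral equals $\int(b-b(0))\Delta_u\chi$, and for $|u|>1$ we use $|\Delta_ub|\le C|u|$. For convex or concave $b$, the difference $\Delta_ub$ has constant sign and $|\Delta_ub(y)|=\R_b(y,u)+\R_b(y,-u)$. This gives the first bound.

The identity $|A+B|+|A-B|-2|A|=2(|B|-|A|)_+$ gives
\[
2(|u\cdot\nabla a|-|a|)_+\le\Delta_u|a|+|\Delta_ub_1|+|\Delta_ub_2| .
\]
Since $|a|$ is Lipschitz, $\int\chi(|u\cdot\nabla a|-|a|)_+\le C|u|^2$. Sum this over the vectors $u$ of length $2s\sqrt d$ along the coordinate axes. Where $|a|\le s|\nabla a|$, one of the integrands is at least $\chi s|\nabla a|$. The second bound follows. \done

\noindent\textit{Proof of Theorem \ref{th:kernel}:} Cut $K_j$ by the cubes of the unit lattice, of which at most $C|K_j+B_1|$ meet it. Since $W$ will have bounded support, it suffices to obtain the error $C\eta$ when all the sets lie in a fixed ball $B_C$. Put $g_i:=I_{K_i}$.

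\medskip\textit{Step 1: construction.} Let $\chi_0$ be a smooth even function that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Let $S_R$ be the Fourier multiplier $\chi_0(|\xi|/R)$. The parameter $R$ runs over the powers of two up to $R_1\in(1/(2\eta),1/\eta]$. Put
\[
T=T_R:=\eta^{-1/2}(\eta R)^{-1/d},\qquad\text{so that }T^2\ge1/\eta\ge R .
\]
Let $R_0$ be the largest $R$ with $R\le T_R$. Then $R_0\ge\eta^{-1/2}/2$. By convexity $\|g_i-g_i(\cdot-u)\|_1\le C|u|$, so $\|g_i-S_Rg_i\|_1\le C/R$. Hence
\begin{equation}\label{eq:LP}
\int\prod_ig_i=\int\prod_iS_{R_0}g_i+\sum_{R_0<R\le R_1}\int\Big(\prod_iS_Rg_i-\prod_iS_{R/2}g_i\Big)+\mathrm O(\eta).
\end{equation}
Telescope each difference into $r$ products, each having one factor $(S_R-S_{R/2})g_i$. Split every other factor into $S_{R/(8r)}g_k$ and a remainder. The product without remainders has integral zero, because its frequencies cannot sum to zero. Thus the $R$th summand in \eqref{eq:LP} is a sum of a bounded number of terms which, after permuting the indices, have the form
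\begin{equation}\label{eq:term}
\int\prod_{k=1}^r\Phi_kg_k .
\end{equation}
Here $\Phi_k$ has multiplier $\varphi_k(|\xi|/R)$. The $\varphi_k$ belong to a fixed finite set of smooth even functions that are constant near zero and vanish outside $(-2,2)$. Moreover, $\varphi_1$ and $\varphi_2$ vanish near zero.

Put $\tau:=T/R<1$. Let $\theta$ run over a maximal $\tau$-separated set of lines through the origin; there are $\mathrm O(\tau^{1-d})$ of them. Take a smooth partition of unity $(\omega_\theta)$ that is even and homogeneous of degree zero, with $\omega_\theta$ supported within angle $2\tau$ of $\theta$ and with derivatives of order $l$ on the unit sphere of size $\mathrm O(\tau^{-l})$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\theta$. Define $\Phi_{k\theta}$ by the multipliers
\[
m_{1\theta}(\xi):=\varphi_1(|\xi|/R)\,\omega_\theta(\xi),\qquad
m_{k\theta}(\xi):=\varphi_k(|\xi|/R)\,\chi_0(|\xi^\perp|/(8T)),\quad k\ge2 .
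\]
We replace every term \eqref{eq:term} by
\begin{equation}\label{eq:new}
\sum_\theta\int\prod_{k=1}^r\Phi_{k\theta}g_k .
\end{equation}
The first term of \eqref{eq:LP} together with all the terms \eqref{eq:new} is a translation invariant $r$-linear form. Call its kernel $W_0(x_2-x_1,\dots,x_r-x_1)$, and let $W$ be the restriction of $W_0$ to $(B_1)^{r-1}$.

After dividing the coordinate along $\theta$ by $R$ and the other coordinates by $T$, each $m_{k\theta}$ has bounded support and bounded derivatives of every order. Consequently:
\begin{itemize}
\item[(a)] For every $J$, the convolution kernels of $\Phi_k$ and $\Phi_{k\theta}$ have absolute integral at most $C_J(1+Ts)^{-J}$ over $\{|x|\ge s\}$, $s\ge0$.
\item[(b)] For $k=1,2$, the supports of the $m_{k\theta}$ have bounded overlap, and every line through the origin meets a bounded number of them. Also $\sum_\theta|\partial^\beta m_{k\theta}|^2\le C_\beta T^{-2|\beta|}$.
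\end{itemize}
By (a) and the bound on $R_0$, we have $\|W_0-W\|_1\le C\eta$. So the restriction changes the form by $\mathrm O(\eta)$.

\medskip\textit{Step 2: the norm.} The symbol of \eqref{eq:new} on the subspace $\xi_1+\dots+\xi_r=0$ is bounded. Its support has measure at most
\[
C\tau^{1-d}(RT^{d-1})^{r-1}=CR^d(RT^{d-1})^{r-2}=C\eta^{1-r(d+1)/2}(\eta R)^{d+(r-2)/d}.
\]
The same bound with $R=R_0$ holds for the first term of \eqref{eq:LP}, because $R_0\le T_{R_0}$. Plancherel's theorem and summation of a geometric series give the stated bound on $\|W\|_2$.

Since $\sum_RT_R^{-2}\le C\eta$, it remains to show that \eqref{eq:term} and \eqref{eq:new} differ by at most $CT^{-2}$. Their difference is the integral of
\[
\D(g):=\prod_k\Phi_kg_k-\sum_\theta\prod_k\Phi_{k\theta}g_k .
\]
By (a) and $R\le T^2$, the part of the integral outside $B:=B_{C+1}$ is $\mathrm O(T^{-2})$. We prove that
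\begin{equation}\label{eq:goal}
\|\D(g)\|_{L_1(B)}\le CT^{-2}.
\end{equation}

\textit{Step 3: reduction to graphs.} For a convex set $K$ and a unit vector $v$,
\[
I_K=I_{K+[0,\infty)v}+I_{K-[0,\infty)v}-I_{K+(-\infty,\infty)v}.
\]
Apply this successively for all $v$ in a fixed finite net of the unit sphere. As $\D$ is multilinear, it suffices to prove \eqref{eq:goal} for nonempty convex sets $K_k$, now unbounded, such that $v$ or $-v$ is a recession direction for every $v$ in the net.

If $K_k=R^d$ for some $k\le2$, then $\D(g)=0$. If $K_k=R^d$ for some $k\ge3$, the $k$th factor is the same constant in all products and can be dropped. Every other $K_k$ lies in a half-space with some inner unit normal $\nu_k$, so all $v$ in the net with $v\cdot\nu_k>0$ are recession directions. There is a unit vector $v_0$ with $|v_0\cdot\nu_k|\ge2c$ for all $k$, where $c=c(d,r)$. If the net is fine enough, the recession cone of $K_k$ contains every unit vector $v$ with $v\cdot\nu_k\ge c$. It therefore contains a circular cone of fixed aperture around $v_0$ or $-v_0$.

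Use coordinates $x=(y,t)$ with $t=x\cdot v_0$. Up to a null set, each $K_k$ is now the region above the graph of a convex function $b_k$ or below the graph of a concave function $b_k$, and $b_k$ is $C$-Lipschitz.

\medskip\textit{Step 4: passing to half-spaces.} For $y_0\in R^{d-1}$ define the column $Z=Z(y_0):=\{(y,t):|y-y_0|\le1/T\}$. With a fixed smooth cutoff $\chi$,
\begin{equation}\label{eq:col}
\|\D(g)\|_{L_1(B)}\le CT^{d-1}\int\chi(y_0)\,\|\D(g)\|_{L_1(Z(y_0))}\,dy_0 .
\end{equation}
Fix a point $y_0$ at which all $b_k$ are differentiable. Let $H_k$ be the indicator of the half-space tangent to $K_k$ over $y_0$, and let $e_k:=g_k-H_k$. With $J:=d+4$ and $\varpi(x):=(1+T|y-y_0|)^{-J}$, put
\[
\mathcal E(y_0):=\sum_k\int|e_k|\varpi\,dx=\sum_k\int\R_{b_k}(y_0,u)(1+T|u|)^{-J}du .
\]
By Lemma \ref{le:diff}, $T^{d-1}\int\chi\,\mathcal E\,dy_0\le CT^{-2}$. We claim that
\begin{equation}\label{eq:half}
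\|\D(g)-\D(H)\|_{L_1(Z)}\le C\mathcal E(y_0).
\end{equation}

Expand $g_k=H_k+e_k$. Every term of the difference contains some $e_k$. By (a), each operator $\Phi_k$ or $\Phi_{k\theta}$ is bounded on $L_\infty$ and maps $e_k$ to a function of $L_1(Z)$-norm at most $C\mathcal E(y_0)$. This handles the terms without a sum over $\theta$. The Fourier transform of a half-space indicator is supported on a line. So if the first argument is $H_1$ or the second is $H_2$, then by (b) only boundedly many $\theta$ contribute, and the same estimate applies.

There remain the terms whose first two arguments are $e_1$ and $e_2$. For these we use
\begin{equation}\label{eq:bessel}
\sum_\theta\int_Z|\Phi_{k\theta}e|^2\le C\int e^2\varpi,\qquad k=1,2 .
\end{equation}
If $e$ is supported in one column $Z(y_1)$, then (b), Leibniz's rule, and Plancherel's theorem give
\[
\sum_\theta\int|\Phi_{k\theta}e|^2(1+T|y-y_1|)^{2J}dx\le C\int e^2 .
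\]
Cutting a general $e$ along a lattice of columns and applying the Minkowski and Cauchy--Schwarz inequalities gives \eqref{eq:bessel}. Now $e_k^2=|e_k|$, so \eqref{eq:bessel} and the Cauchy--Schwarz inequality in $(x,\theta)$ complete the proof of \eqref{eq:half}.

\medskip\textit{Step 5: half-spaces.} Since $\sum_\theta\Phi_{1\theta}=\Phi_1$,
\[
|\D(H)|\le C\sum_\theta|\Phi_{1\theta}H_1|\sum_{k\ge2}|\Phi_kH_k-\Phi_{k\theta}H_k| .
\]
Put $s_k(x):=t-b_k(y_0)-(y-y_0)\cdot\nabla b_k(y_0)$, $a_k:=(b_k-b_1)(y_0)$, and $v_k:=\nabla(b_k-b_1)(y_0)$. The angle $\alpha_k$ between the normal lines of $H_1$ and $H_k$ satisfies $\alpha_k\asymp|v_k|$.

On a half-space indicator, each operator acts as a one-dimensional convolution, given by the restriction of its multiplier to the normal line. So only the boundedly many $\theta$ within angle $2\tau$ of the normal of $H_1$ contribute. For them, $|\Phi_{1\theta}H_1|\le C(1+R|s_1|)^{-4}$, because $\varphi_1(0)=0$.

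If $\alpha_k\le2\tau$, then $|\xi^\perp|\le8T$ for all $\xi$ on the normal line of $H_k$ with $|\xi|\le2R$. Hence $\Phi_kH_k=\Phi_{k\theta}H_k$. If $\alpha_k>2\tau$, then $1/R\le C|v_k|/T$, and the angle between $\theta$ and that line is at most $2\alpha_k$. Both $\Phi_kH_k$ and $\Phi_{k\theta}H_k$ are then smoothings of a step, by kernels of the same integral, at scales at most $C|v_k|/T$. Their difference is at most $C(1+T|s_k|/|v_k|)^{-2}$. In $Z$ we have $|a_k|\le|s_1|+|s_k|+|v_k|/T$, and therefore
\[
1+T|a_k|/|v_k|\le C(1+T|s_k|/|v_k|)(1+R|s_1|).
\]
Integrating over $Z$ and using $1/R\le C|v_k|/T$ again, we obtain
\[
\|\D(H)\|_{L_1(Z)}\le CT^{-d}\sum_{k:\,v_k\ne0}|v_k|\,(1+T|a_k|/|v_k|)^{-2}.
\]
The second bound of Lemma \ref{le:diff}, with $s=2^l/T$ for $l=0,1,\dots$, shows that the integral of the last sum against $\chi(y_0)dy_0$ is at most $C/T$. Together with \eqref{eq:col} and \eqref{eq:half}, this gives \eqref{eq:goal}. \done

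\subsection{The Estimator and Its Risk}

If $d<3$, append independent uniform $(0,1)$ coordinates to every observation until the dimension is three. This preserves log-concavity, the sup-norms, and all the functionals, and $\gamma(r,3)>1/2$. So we assume that $d\ge3$.

For each $f_i$ set aside three pilot batches of size $m$. Divide the rest of the $X$-sample into $r_1$ main batches of nearly equal size, and the rest of the $Y$-sample into $r_2$ such batches. We assume that the main batches have size at least $m$, and that $m$ is large. All choices made below are taken to be measurable. Put
\[
\sigma:=m^{-2/(d+1)},\qquad N:=m\sigma=\sigma^{-(d-1)/2},\qquad\eta:=N^{-2/(r(d+1)+2)},\qquad\delta:=\eta\sigma .
\]
With $\rho:=m\delta^{(d+1)/2}=\eta^{(d+1)/2}$, direct calculation gives
\begin{equation}\label{eq:id}
\delta=m^{-\gamma},\qquad\eta^{1-r(d+1)/2}\,\sigma/m=\delta^2,\qquad\delta^{(d+3)/2}\rho^{-r-1}=\delta^2 .
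\end{equation}

Let $\hat a_i$ and $\hat\Sigma_i$ be the mean and covariance of the first pilot batch from $f_i$. Let $K_i$ be the convex hull of the second. Let $G$ be the event that, for each $i$, in coordinates in which $f_i$ is isotropic,
\[
|\hat a_i|\le c_1/2,\quad\|\hat\Sigma_i-\mathrm{Id}\|\le1/2,\quad K_i\supset B_{c_1},\quad f_i\ge m^{-4}\|f_i\|_\infty\text{ on }K_i .
\]
If $c_1=c_1(d)$ is small, (A) and a fourth moment bound give $\Prob(G^c)\le Cm^{-2}$. For the last condition it suffices, by log-concavity, to check the sample points.

Put $\bar f:=\max_i\|f_i\|_\infty$. Multiply all observations by a common factor so that $\min_i\det\hat\Sigma_i=1$, and convert the final estimate back to the original units. On $G$ we then have $\bar f\asymp1$ in the new units. Whenever a construction below is undefined, which happens only outside $G$, the estimate is set to zero.

\begin{lemma}\label{le:part}
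The first two pilot batches determine, on $G$, a partition of $R^d$ into a convex polytope $P\subset\bigcap_iK_i$ (possibly empty) and at most $CN$ convex cells $D_j$, together with indices $i(j)$, such that
\[
\E\Big[I(G)\sum_j\mu_j\Big]\le C\sigma,\qquad\text{where }\mu_j:=\int_{D_j}f_{i(j)} .
\]
\end{lemma}

\noindent\textit{Proof:} Fix $i$ and omit it from the notation. We first show that $\E\int_{K^c}f\le C\sigma$. (For $d\ge4$ this also follows from Kur et al., 2019.) Assume that $f$ is isotropic and put $E_s:=\{f>s\}$. Give each pilot point $x$ a uniform height in $(0,f(x))$. The points in $E_s$ with height below $s$ are uniform on $E_s$, and their number is binomial with mean $ms|E_s|$. By (B), Jensen's inequality, and (A),
\[
\E\int_{K^c}f=\int_0^C\E|E_s\setminus K|\,ds\le C\int_0^C|E_s|^{(d-1)/(d+1)}(ms)^{-2/(d+1)}ds\le C\sigma .
\]

Now use the coordinates $\hat\Sigma^{-1/2}(x-\hat a)$. On $G$, the hull $K$ contains $B_{c_1/3}$ and the density is at most $Ce^{-c|x|}$. Apply (C) to the polar body $K^\circ$ and add the cube $[-\sigma,\sigma]^d$. This gives a polytope $K'$ with at most $CN$ vertices such that $K^\circ\subset K'\subset K^\circ+B_{C\sigma}$. Its polar $P_i$ lies in $K$ and is defined by at most $CN$ affine inequalities. At a point $x\in K\setminus P_i$, the gauge of $K$ exceeds $1-C\sigma|x|$. So $(K\setminus P_i)\cap B_s$ lies in $K\cap B_s$ but outside its dilate by the factor $(1-C\sigma s)_+$, and has volume at most $C\sigma s^{d+1}$. The exponential bound on the density gives $\int_{K\setminus P_i}f\le C\sigma$.

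List the inequalities defining $P_1,\dots,P_r$ as $\ell_j\le0$, where $\ell_j$ belongs to $P_{i(j)}$. Put $P:=\bigcap_iP_i$. Let $D_j$ be the set where $\ell_j>0$ and $j$ is the first index maximizing $\ell_j$. These sets are convex, they partition $P^c$, and $D_j\subset P_{i(j)}^c$. Hence $\sum_j\mu_j\le\sum_i\int_{P_i^c}f_i$. \done

The next lemma finds the right affine scale for each cell.

\begin{lemma}\label{le:shape}
Let $f\in\F_d$ with $f\le C$, let $D$ be a nonempty convex set, and put $\mu:=\int_Df$. From $D$ and $m$ observations from $f$ one can construct a matrix $A$ with $\det A=1/m$ such that
\[
\E\int\sup_{x+AB_1}(fI_D)\,dx\le C(\mu+1/m).
\]
\end{lemma}

\noindent\textit{Proof:} Put $k:=d(2d+1)$. Select the $2k$ observations nearest to $D$, breaking ties at random. Let $D'$ be the closed neighbourhood of $D$ whose radius is the distance of the next observation, and put $\mu':=\int_{D'}f$. By the quantile transformation, $\E\mu'\le\mu+(2k+1)/m$. Given $D'$, the selected points in random order are i.i.d.\ with the log-concave density $fI_{D'}/\mu'$. Call its covariance $\Sigma'$. Split these points into pairs, with differences $Z_1,\dots,Z_k$. Put $S:=\sum_lZ_lZ_l^{\top}$, and let $A$ be the multiple of $S^{1/2}$ with determinant $1/m$.

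Let $\varkappa$ be the condition number of $\Sigma'^{-1/2}S\Sigma'^{-1/2}$. To bound its moments we may take $\Sigma'=\mathrm{Id}$. For a block of $d$ vectors $Z_l$, the trace of the inverse of $\sum Z_lZ_l^\top$ is the sum of the inverse squared distances from each vector to the span of the others. Each distance has a bounded density, by (A) in dimension one. So the least eigenvalue for one block satisfies
\begin{equation}\label{eq:small}
\Prob(\lambda_{\min}\le s)\le Cs^{1/2}.
\end{equation}
There are $2d+1$ independent blocks, whence $\E\lambda_{\min}(S)^{-d}\le C$. Also $\E\|S\|^d\le C$ by (A). Thus $\E(\varkappa^{d/2}\mid D')\le C$.

Define $t$ by $t^d(\det\Sigma')^{1/2}=1/m$. Then $AB_1\subset\varkappa^{1/2}t\,\Sigma'^{1/2}B_1$. Integrating over level sets and applying (A) to $fI_{D'}/\mu'$, we bound the integral in the lemma by
\[
C\|fI_{D'}\|_\infty(\det\Sigma')^{1/2}\int_0^1\big(\log(e/s)+\varkappa^{1/2}t\big)^dds\le C(\mu'+\varkappa^{d/2}/m).
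\]
Taking expectations proves the lemma. \done

On $G$ we have $|P|\le(\log m)^C$, by (A) applied to the density with the largest sup-norm. Moreover, on $P$ each $f_i$ equals $e^{-\varphi_i}\le C$, where $\varphi_i$ is convex with oscillation at most $4\log m$. Put $F_i:=\prod_{k\ne i}f_k$.

\begin{lemma}\label{le:in}
Under these conditions there is a kernel $V$, depending only on $P$ and $m$, such that
\[
\Big|\E U(V)-\int_P\prod_if_i\Big|\le C\delta,\qquad
\sum_{|S|\ge2}\frac{\E(V^S)^2}{m^{|S|}}+\frac1m\sum_i\int(V^{\{i\}}-F_iI_P)^2f_i\le C\delta^2 .
\]
\end{lemma}

\noindent\textit{Proof:} If $|P|=0$, take $V=0$. Below, $L$ denotes a power of $\log m$ that may change from line to line. Put $\delta_1:=\delta/(\log m)^{C_1}$, where $C_1$ is chosen later.

\medskip\textit{The covering.} For $x$ in the interior of $P$, let $M(x):=(P-x)\cap(x-P)$, and let $\|\cdot\|_x$ be the norm with unit ball $M(x)$. Convexity gives
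\begin{equation}\label{eq:mac}
(1-s)M(x)\subset M(y)\subset(1+s)M(x)\qquad\text{if }\|y-x\|_x\le s<1,
\end{equation}
and $|\varphi_i(x+w)-\varphi_i(x)|\le4\|w\|_x\log m$ for $\|w\|_x\le1$. Define
\[
t(x):=|M(x)|^{2/(d+1)},\qquad\lambda(x):=\tfrac1{100}\,(\delta_1/t(x))^{1/3}.
\]
By (B), $|\{t\le s\}|\le Ls$ for all $s$, and $t\le L$. Therefore
\begin{equation}\label{eq:t}
\int t^{-2/3}\le L,\qquad\int_{t\ge\delta_1/2}t^{-a}\le L\delta_1^{1-a}\quad\text{for fixed }a\ge1 .
\end{equation}

Choose a maximal family of disjoint sets $x+\lambda(x)M(x)$ with $t(x)\ge\delta_1$. By \eqref{eq:mac}, the corresponding sets $x+3\lambda(x)M(x)$ cover $\{t\ge\delta_1\}$. We thus obtain finitely many disjoint cells $Q$ covering $\{t\ge\delta_1\}$, each with a centre $x$ such that
\[
x+\lambda(x)M(x)\subset Q\subset x+3\lambda(x)M(x).
\]
Write $\lambda_Q:=\lambda(x)$. For $y\in Q$, \eqref{eq:mac} gives $t(y)\ge0.9\,\delta_1$, $\lambda(y)\asymp\lambda_Q$, $|Q|\asymp\lambda(y)^d|M(y)|$, and $Q-y\subset7\lambda(y)M(y)$. The oscillation of $f_i$ on $Q$ is at most $L\lambda_Q$.

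Let $\Pi$ be the orthogonal projection of $L_2(Q)$ onto the affine functions, and let $\pi_Q$ be its kernel, extended by zero outside $Q\times Q$. By John's theorem, an affine image of $Q$ lies between $B_1$ and $B_C$. So $|\pi_Q|\le C/|Q|$, and $\Pi$ is bounded on $L_1(Q)$ and $L_\infty(Q)$. Define
\[
V(x_1,\dots,x_r):=\sum_Q\int_Q\prod_i\pi_Q(z,x_i)\,dz,\qquad\text{so that }\E U(V)=\sum_Q\int_Q\prod_i\Pi f_i .
\]

\textit{The bias.} The uncovered part of $P$ has volume at most $L\delta_1$. On $Q$, telescope $\prod f_i-\prod\Pi f_i$. In each term, $f_i-\Pi f_i$ has integral zero and the product of the other factors has oscillation at most $L\lambda_Q$. So the bias on $Q$ is at most $L\lambda_Q\sum_i\|f_i-\Pi f_i\|_{L_1(Q)}$.

Omit the index $i$. For $\|w\|_y\le1$, Taylor's formula for the exponential gives
\[
\R_f(y,w)\le L\|w\|_y^2+C\Delta_w\varphi(y).
\]
Compare $\Pi f$ with the tangent function of $f$ at $y$, and average over $y\in Q$. This yields
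\[
\|f-\Pi f\|_{L_1(Q)}\le\int_Q(L\lambda^2+C\beta),
\]
where $\beta(y)$ is the average of $\Delta_w\varphi(y)\ge0$ over $w\in7\lambda(y)M(y)$.

Let $t(z)\ge\delta_1/2$. Take a smooth cutoff $\chi\ge0$ that equals one on $z+M(z)/10$, is supported in $z+M(z)/2$, and has second derivatives bounded by $C$ in the norm $\|\cdot\|_z$. For $w\in10\lambda(z)M(z)$,
\[
\int\chi\,\Delta_w\varphi=\int(\varphi-\varphi(z))\,\Delta_w\chi\le L\lambda(z)^2|M(z)| .
\]
For $y\in z+M(z)/10$, \eqref{eq:mac} gives $7\lambda(y)M(y)\subset10\lambda(z)M(z)$, and the two sets have comparable volumes. Hence the average of $\lambda\beta$ over $z+M(z)/10$ is at most $L\lambda(z)^3$. Integrate this over $\{z:t(z)\ge\delta_1/2\}$. A point $y$ of a cell is counted for all $z\in y+M(y)/20$, so Fubini's theorem and \eqref{eq:t} give
\[
\sum_Q\int_Q(\lambda^3+\lambda\beta)\le L\int_{t\ge\delta_1/2}\lambda^3\le L\delta_1 .
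\]
The total bias is thus at most $L\delta_1$, with a power of $\log m$ that does not depend on $C_1$. Choose $C_1$ so that this is at most $\delta$.

\medskip\textit{The variance.} Let $|S|=k\ge2$. The function $V^S$ vanishes outside $\bigcup_QQ^k$ and is at most $C|Q|^{1-k}$ in absolute value on $Q^k$. On $Q$ we have $|Q|\asymp\delta_1^{d/3}t^{(d+3)/6}$, and $(k-1)(d+3)/6\ge1$. By \eqref{eq:t} and \eqref{eq:id},
\[
\frac{\E(V^S)^2}{m^k}\le\frac C{m^k}\sum_Q\int_Q|Q|^{1-k}\le\frac L{m^k}\,\delta_1^{1-(k-1)(d+1)/2}\le L\delta^{(d+3)/2}\rho^{-r}=L\rho\,\delta^2 .
\]
This is $\mathrm O(\delta^2)$, because $\rho$ is a negative power of $m$. Finally, on $Q$ the function $V^{\{i\}}=\Pi(\prod_{k\ne i}\Pi f_k)$ differs from $F_i$ by at most $L\lambda_Q$. By \eqref{eq:t}, the last sum in the lemma is at most $L\delta^{2/3}/m$. This is $\mathrm O(\delta^2)$, since $\gamma\le3/5<3/4$. \done

We can now define the estimator. For each nonempty cell $D_j$, obtain $A_j$ from Lemma \ref{le:shape} and the third pilot batch of $f_{i(j)}$. With $W$ from Theorem \ref{th:kernel}, put
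\[
W_j(x_1,\dots,x_r):=m^{r-1}W\big(A_j^{-1}(x_2-x_1),\dots,A_j^{-1}(x_r-x_1)\big)\prod_iI_{D_j}(x_i),
\]
\[
Q_n:=U\Big(V+\sum_jW_j\Big),
\]
where $U$ is computed from the main batches. Let $\Lambda$ be the sum over $i$ of the averages of $F_i-q_\rb$ over the $i$th main batch.

\begin{lemma}\label{le:exp}
In the original units, $\E\big[I(G)\,|Q_n-q_\rb-\Lambda|\big]\le C\bar f^{\,r-1}m^{-\gamma}$.
\end{lemma}

\noindent\textit{Proof:} The rescaling depends only on the first pilot batches, and it multiplies $q_\rb$, $\Lambda$, and $\bar f^{\,r-1}$ by the same factor. So we may work in the new units. Condition on all pilot batches, and suppose that $G$ occurs.

The functions $f_iI_{D_j}$ are bounded and have convex level sets. Apply Theorem \ref{th:kernel} to these level sets in the coordinates $A_j^{-1}x$, and integrate over the levels. This gives
\[
\Big|\E U(W_j)-\int_{D_j}\prod_if_i\Big|\le C\eta\int\sup_{x+A_jB_1}(f_{i(j)}I_{D_j})\,dx .
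\]
By Lemmas \ref{le:shape} and \ref{le:part}, the sum of these bounds has expectation on $G$ at most $C\eta(\sigma+N/m)\le C\delta$.

Let $S\ne\emptyset$. When the variables indexed by $S$ are fixed, $W_j$ is supported on a set of volume at most $Cm^{|S|-r}$ in the others. By the Cauchy--Schwarz inequality,
\[
m^{-|S|}\E(W_j^S)^2\le Cm^{-r}\E W_j^2\le C\|W\|_2^2\,\mu_j/m .
\]
The functions $W_j^S$ have disjoint supports. By (D), the conditional variance of $U(\sum_jW_j)$ is therefore at most $C\|W\|_2^2\sum_j\mu_j/m$. By Lemma \ref{le:part} and \eqref{eq:id}, this has expectation on $G$ at most $C\delta^2$.

Lemma \ref{le:in} and (D) control the bias and the variance of $U(V)-\Lambda$, apart from the additional variance term
\[
\frac1m\sum_i\int_{P^c}F_i^2f_i\le\frac Cm\sum_j\mu_j .
\]
Its expectation on $G$ is at most $C\sigma/m\le C\delta^2$. Adding the bounds proves the lemma. \done

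\noindent\textit{Proof of Theorem \ref{th:rate}(i):} Take $m=\lfloor cn\rfloor$. We have $\E|\Lambda|\le C\bar f^{\,r-1}n^{-1/2}$. On $\F_d^1$, let $\bar Q_n$ be the point of $[0,1]$ nearest to $Q_n$. Since $q_\rb\in[0,1]$, the first bound follows from Lemma \ref{le:exp} and $\Prob(G^c)\le Cm^{-2}$.

For the entropy, all $f_i$ equal $p_X$, with covariance $\Sigma$. By (A), on $G$ the interval $[c,C]\cdot(\det\hat\Sigma_1)^{(1-r)/2}$ contains $q_{r,0}$, and its endpoints are of order $\bar f^{\,r-1}$. Project $Q_n$ onto this interval, and let $\bar H_n$ be the logarithm of the result divided by $1-r$. On $G$,
\[
|\bar H_n-h_r|\le C\bar f^{\,1-r}|Q_n-q_{r,0}| .
\]
Outside $G$, the error is at most $C+|\log\det(\Sigma^{-1}\hat\Sigma_1)|$. The matrix $2m\hat\Sigma_1$ dominates $\sum_{l\le d}Z_lZ_l^\top$, where the $Z_l$ are differences of disjoint pairs of observations. So by \eqref{eq:small} and (A), this error has second moment at most $C\log^2m$. The event $G^c$ thus contributes at most $Cm^{-1}\log m$. \done

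\noindent\textit{Proof of Theorem \ref{th:clt}:} Here $m=\lfloor n/\log n\rfloor$ and $\gamma(r,3)=(r+1)/(2r+1)>1/2$. Lemma \ref{le:exp} gives $\sqrt n(Q_n-q_\rb-\Lambda)\to0$ in probability, uniformly over $\F_d^1$. The main batches have sizes $(1+\mathrm o(1))n_1/r_1$ and $(1+\mathrm o(1))n_2/r_2$, so $n\,\mathrm{Var}\,\Lambda\to\kappa$. The summands of $\Lambda$ are independent and bounded. The Berry--Esseen theorem gives $\sqrt n\Lambda/\kappa^{1/2}\to N(0,1)$, uniformly over the stated class. Lemma \ref{le:exp}, applied also to the functionals of order $2r-1$, shows that $k_n$ is uniformly consistent. Finally, $q_\rb>0$ if $\kappa>0$, and $q_\rb\ge c\kappa$ on $\F_d^1$. Slutsky's theorem and the delta method finish the proof. \done

\subsection{The Lower Bound}

\textit{Proof of Theorem \ref{th:rate}(ii):} When $p_X=p_Y$, we have one sample of size $n$ and $q_\rb=\int p_X^r$. In the families below this integral is bounded away from zero and infinity, so the bound for $h_r$ follows from that for $q_\rb$.

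For the rate $n^{-1/2}$, take the densities proportional to $e^{\theta x_1}$ on $[0,4]^d$, with $\theta=1/2$ and $\theta=1/2+cn^{-1/2}$. The derivative of $\log q_\rb$ in $\theta$ is $r(\E_{r\theta}x_1-\E_\theta x_1)>0$, and the usual two-point argument applies.

For the rate $n^{-\gamma}$, let $d\ge4$. With a small constant $c_*$, put
\[
\sigma:=\lceil n^{1/(d+1)}\rceil^{-2},\quad N:=\sigma^{-(d-1)/2},\quad\eta:=c_*N^{-2/(r(d+1)+2)},\quad\delta:=\eta\sigma,\quad\rho:=\eta^{(d+1)/2}.
\]
Then $\delta\asymp c_*n^{-\gamma}$ and $n\delta^{(d+1)/2}\le\rho$. The constants below do not depend on $c_*$.

\medskip\textit{Step 1: the priors.} Let $\phi(s):=\min(\max(s,0),1)$. Fix a smooth function $\psi$ supported in $(1/4,3/4)$ such that
\[
\int s^l\psi(s)\,ds=0\quad(0\le l\le d),\qquad\int\psi^r\ne0 .
\]
For example, take a positive bump of height one and small width $a$, and cancel its moments by a function of size $\mathrm O(a)$ with disjoint support. Fix a smooth function $0\le\chi\le1$ that is supported in $(-1/2,1/2)^{d-1}$ and equals one on $[-1/4,1/4]^{d-1}$. Let $\pi_0,\pi_1$ be laws on $[-c_2,c_2]$ whose moments agree up to order $r-1$ and differ at order $r$.

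We construct random functions $g(y,t)$ on $\Omega:=[0,1]^{d-1}\times(-\infty,d+2]$, extended by zero. Divide $[0,1]^{d-1}$ into $N$ cubes of side $\sigma^{1/2}$. The restrictions of $g$ to the columns over these cubes will be independent. On the cube with centre $\bar y$, write $\zeta:=(y-\bar y)/\sigma^{1/2}$ and
\[
b(y):=|y|^2+c_1\sigma\chi(\zeta)(\alpha+\beta\cdot\zeta),\qquad b^*(y):=|y|^2-c_1d\,\sigma\chi(\zeta),
\]
where $(\alpha,\beta)$ is uniform on $[0,1]\times[0,1]^{d-1}$. In the central part $\zeta\in[-1/4,1/4]^{d-1}$, place $K\asymp\eta^{-(d-1)/2}$ disjoint small cubes of side $\delta^{1/2}$, with centres $y_k$. Put
\[
\psi_k(y,t):=\chi\Big(\frac{y-y_k}{\delta^{1/2}}\Big)\psi\Big(\frac{t-b(y)}\delta\Big),\qquad
g^*(y,t):=\phi\Big(\frac{t-b^*(y)}\delta\Big).
\]
Under prior $i\in\{0,1\}$, on this column $g=g^*$ with probability $1/2$. Otherwise
\begin{equation}\label{eq:g}
g(y,t)=\phi\Big(\frac{t-b(y)}\delta\Big)+\sum_{k=1}^K\xi_k\psi_k(y,t),
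\end{equation}
where the $\xi_k$ are i.i.d.\ with law $\pi_i$ and independent of $(\alpha,\beta)$. The variables $(\alpha,\beta)$ hide the position and orientation of the boundary layer, and the $\xi_k$ change its profile.

For small $c_1$ and $c_2$, the function $g$ is log-concave. Indeed, the boundary function assembled from the pieces $b$ and $b^*$ is convex for small $c_1$. So the set $\{g>0\}$ is convex, and $\log g$ is locally concave in it outside the supports of the $\psi_k$. Near the support of $\psi_k$, the function $b$ equals $|y|^2$ plus an affine function. With $z:=(y-y_k)/\delta^{1/2}$, the variable $s:=(t-b(y))/\delta$ is therefore an affine function minus $|z|^2$, and
\[
\log g=\Phi(z,s):=\log(s+\xi_k\chi(z)\psi(s)).
\]
The Hessian form of $\log g$ is $D^2\Phi[(dz,ds)]-2\Phi_s|dz|^2$. At $\xi_k=0$ it equals $-ds^2/s^2-2|dz|^2/s$, and it stays negative definite for small $c_2$.

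For large $n$ we have $2\le\int g\le C$ and $0\le g\le g^*\le1$. In particular, $g/\int g\in\F_d^1$. Moreover, $g^*=1$ on the support of each $\psi_k$, because $b-b^*\ge c_1\sigma\ge\delta$ there.

We pass to a Poisson process with intensity $ng$. With probability tending to one it has at least $n$ points, and then $n$ randomly chosen points form an i.i.d.\ sample from $g/\int g$. So it suffices to prove the lower bound for the Poisson process.

\medskip\textit{Step 2: separation.} The integrals $\int g$ and $\int g^r$ are sums of $N$ independent terms, each ranging over an interval of length $\mathrm O(\sigma^{(d+1)/2})$. Their standard deviations are $\mathrm O(\sigma N^{-1/2})=\mathrm o(\delta)$. The mean of $\int g$ is the same under both priors. The $\psi_k$ have disjoint supports, so the means of $\int g^r$ differ by
\[
\tfrac12NK\delta^{(d+1)/2}\int\chi^r\int\psi^r\int\xi^r\,d(\pi_0-\pi_1),
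\]
which has absolute value of order $\delta$. Hence, under the two priors, $q_\rb=\int g^r/(\int g)^r$ concentrates within $\mathrm o(\delta)$ of two values at least $c\delta$ apart.

\medskip\textit{Step 3: the distance between the mixtures.} Consider one column. Let $\E^*$ denote expectation under the intensity $ng^*$. Let $\mathcal L_g$ be the likelihood ratio of $ng$ to $ng^*$, and let $\mathcal L_i$ be its average over \eqref{eq:g} under prior $i$. The two mixtures have densities $(1+\mathcal L_i)/2$, so their squared Hellinger distance is at most $\E^*(\mathcal L_0-\mathcal L_1)^2$.

For two functions $g,g'$ of the form \eqref{eq:g},
\[
\E^*\mathcal L_g\mathcal L_{g'}=e^{\Gamma},\qquad\Gamma:=n\int\frac{(g-g^*)(g'-g^*)}{g^*}\le Cn\sigma^{(d+1)/2}\le C .
\]
Since $g^*=1$ on the support of $\psi_k$ and $\int\psi_k=0$,
\[
\Gamma=\Gamma_0+\sum_k\xi_k\Gamma_k,\qquad\Gamma_k:=n\int\psi_kg',
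\]
where $\Gamma_0\le C$ does not depend on $\xi$. We have $|\Gamma_k|\le C\rho$ and $K\rho\le C$. Moment matching gives $|\int e^{\xi\Gamma_k}d(\pi_0-\pi_1)|\le C|\Gamma_k|^r$. Changing the laws of the $\xi_k$ one at a time, we obtain
\begin{equation}\label{eq:chi}
\E^*(\mathcal L_0-\mathcal L_1)^2\le C\sup_{g'}\sum_k\E_{\alpha,\beta}|\Gamma_k|^r .
\end{equation}

Fix $g'$, with boundary $b'$ and coefficients $\xi_k'$. On the $k$th small cube, $(b-b')/\delta=a+v\cdot z$ is an affine function of $z$. The vector $(a,v)$ is an affine image of $(\alpha,\beta)$ with Jacobian $c_1^d\eta^{-(d+1)/2}$. So it has a density bounded by $C\rho$. Furthermore,
\[
\Gamma_k=n\delta^{(d+1)/2}\big(G_1(a,v)+\xi_k'G_2(a,v)\big),\qquad G_l(a,v):=\int\chi(z)^l\,\Psi_l(a+v\cdot z)\,dz,
\]
where $\Psi_1(a):=\int\psi(s)\phi(s+a)ds$ and $\Psi_2(a):=\int\psi(s)\psi(s+a)ds$. Both $\Psi_l$ are smooth with compact support. By the vanishing moments of $\psi$, their Fourier transforms are $\mathrm O(|\omega|^d)$ at zero. Plancherel's theorem, first in $a$ and then in $v$, gives
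\[
\int G_l(a,v)^2\,da\,dv=C\|\chi^l\|_2^2\int|\hat\Psi_l(\omega)|^2|\omega|^{1-d}d\omega<\infty .
\]
The $G_l$ are also bounded and $r\ge2$. Hence $\E_{\alpha,\beta}|\Gamma_k|^r\le C\rho^{r+1}$.

By \eqref{eq:chi} and the independence of the columns, the squared Hellinger distance between the two full mixtures is at most
\[
CNK\rho^{r+1}\le CN\eta^{1+r(d+1)/2}=Cc_*^{1+r(d+1)/2}.
\]
Choose $c_*$ so that the total variation distance is at most $1/10$. Every test between the two priors then has error probability at least $9/20$ under one of them. By Step 2, every estimator errs by at least $c\delta$ with probability at least $9/20-\mathrm o(1)$ for some $g$. \done

\bigskip\noindent{\large\textbf{References}}

\begin{reflist}
\item Acharya, J., Orlitsky, A., Suresh, A.T., Tyagi, H.: Estimating R\'enyi entropy of discrete distributions. IEEE Trans.\ Inform.\ Theory \textbf{63} (2017) 38--56
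\item Baldin, N., Rei\ss, M.: Unbiased estimation of the volume of a convex body. Stoch.\ Proc.\ Appl.\ \textbf{126} (2016) 3716--3732
\item B\'ar\'any, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika \textbf{35} (1988) 274--291
\item Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A \textbf{50} (1988) 381--393
\item Birg\'e, L., Massart, P.: Estimation of integral functionals of a density. Ann.\ Stat.\ \textbf{23} (1995) 11--29
\item Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math.\ J.\ \textbf{16} (1975) 852--853
\item Cai, T.T., Low, M.G.: Nonquadratic estimators of a quadratic functional. Ann.\ Stat.\ \textbf{33} (2005) 2930--2956
\item Cand\`es, E.J., Donoho, D.L.: New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. Comm.\ Pure Appl.\ Math.\ \textbf{57} (2004) 219--266
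\item Costa, J., Hero, A., Vignat, C.: On solutions to multivariate maximum $\alpha$-entropy problems. Lecture Notes in Computer Science \textbf{2683} (2003) 211--228
\item Cule, M., Samworth, R., Stewart, M.: Maximum likelihood estimation of a multi-dimensional log-concave density. J.\ Royal Stat.\ Soc.\ B \textbf{72} (2010) 545--607
\item Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika \textbf{17} (1970) 1--20
\item Goldenshluger, A., Lepski, O.V.: Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures. Bernoulli \textbf{28} (2022) 1155--1178
\item Groemer, H.: On the mean value of the volume of a random polytope in a convex set. Arch.\ Math.\ \textbf{25} (1974) 86--90
\item K\"allberg, D., Leonenko, N., Seleznjev, O.: Statistical inference for R\'enyi entropy functionals. arXiv:1103.4977 (2011)
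\item K\"allberg, D., Seleznjev, O.: Estimation of entropy-type integral functionals. arXiv:1209.2544 (2012)
\item Kerkyacharian, G., Picard, D.: Estimating nonquadratic functionals of a density using Haar wavelets. Ann.\ Stat.\ \textbf{24} (1996) 485--507
\item Kim, A.K.H., Samworth, R.J.: Global rates of convergence in log-concave density estimation. Ann.\ Stat.\ \textbf{44} (2016) 2756--2779
\item Kur, G., Dagan, Y., Rakhlin, A.: Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315 (2019)
\item Laurent, B.: Efficient estimation of integral functionals of a density. Ann.\ Stat.\ \textbf{24} (1996) 659--681
\item Lee, A.J.: $U$-Statistics: Theory and Practice. Marcel Dekker, New York (1990)
\item Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab.\ Theory Related Fields \textbf{113} (1999) 221--253
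\item Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct.\ Algorithms \textbf{30} (2007) 307--358
\item Seleznjev, O., Thalheim, B.: Random databases with approximate record matching. Methodol.\ Comput.\ Appl.\ Prob.\ \textbf{12} (2010) 63--89
\item Stein, E.M.: Harmonic Analysis. Princeton University Press, Princeton (1993)
\end{reflist}

\end{document}
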